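# THE PRICE OF AN UPDATE BUDGET: MINIMAX CURRENT RISK UNDER SPARSE DRIFT AND DELAYED LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In each round, $k$ of the $M$ blocks of a regression target may jump, and $K$ blocks of the deployed model may be rewritten. We determine how accurate the deployed model can be kept. Blocks have dimension $d$, jumps have size at most $\Delta$, and each round supplies $n$ labels with noise variance $\sigma^2$ after a delay $D$. Put $\varepsilon^2=\sigma^2d/n$ and $\Lambda=M/k$. For $\Delta\ge\varepsilon$ and $K=rk$ with integer $1\le r\le\log_2\Lambda-1$, the minimax excess current risk over $T$ rounds is of order
$$kD^2\Delta^2+k\varepsilon^2\,r\,\min\Big\{\Lambda^{1/r},\ (\Lambda\Delta^2/\varepsilon^2)^{1/(r+1)}\Big\}.$$
This holds for Gaussian linear streams with known, well-conditioned covariances, when $d\ge\log(MT)$, $n\gtrsim kd\log\Lambda$ and $T\gtrsim M\log\Lambda$. For smaller blocks the bounds match up to logarithmic factors. Thus any fixed multiple of the drift sparsity leaves a polynomial dependence on model size. Without delay, order $k\log(M/k)$ updates per round are necessary and sufficient to match full updating. The lower bound covers all learners. A polynomial-time schedule attains it, obeys the budget in every round, and needs no change times, minimum jump size or incoherence.

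## 1 INTRODUCTION

Partial updating rests on a plausible premise: if few blocks change, few blocks should need maintenance. Anonymous (2027) analyzes one such update from a deployed anchor. Its estimation error scales with the selected dimension, while the error left in frozen blocks remains in the bound as a localization term. That term is produced by all earlier updates. A one-step analysis therefore leaves open *how small the current risk can be kept, and what budget is needed to keep it there*.

The obstacle is statistical. A block repaired soon after a jump is estimated from few labels. If it is then frozen, that estimation error stays in service while other blocks jump and acquire errors of their own. Later labels could remove the error, but deploying the improvement costs another update. *Repairs of new changes compete with refinements of old repairs.*

A calculation for one block suggests the answer. Suppose the block jumps every $\Lambda=M/k$ rounds and is rewritten at ages $1=a_1<\dots<a_r$. Its accumulated squared error is about $\varepsilon^2\sum_ja_{j+1}/a_j$, where $a_{r+1}=\Lambda$. Geometric spacing gives $\varepsilon^2r\Lambda^{1/r}$, as with the grids used in batched bandits (Perchet et al., 2016; Gao et al., 2019).

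Attaining this value is harder. Jump times are unknown. Small jumps accumulate unseen, and many can become visible in the same round. A budget of $rk$ leaves no spare capacity, and losing even a constant factor in the budget changes the exponent.

We make three contributions. **(i)** We prove a lower bound for every budgeted learner, whatever its memory, routing rule or fitting rule. **(ii)** We give a deterministic schedule that turns any estimator whose block errors decay as the inverse square root of age into a deployed model with at most $rk$ updates per round and the accuracy suggested above. **(iii)** For Gaussian linear streams we construct such an estimator. This gives the minimax current risk jointly in budget, delay, jump size and model size, up to constants under the conditions in the abstract.

## 2 RELATED WORK

Three lines of work are closest.

**1. Partial updates.** Partial-update adaptive filtering studies the convergence and tracking of particular selection rules (Aboulnasr & Mayyas, 1999; Doğançay, 2008; Abadi & Moradiani, 2013). Anonymous (2027) introduces the anchored current-risk formulation used here and compares a routing score with a one-step oracle under block coherence. Its lower bound is the static group-sparse rate (see also Lounici et al., 2011). We optimize over entire update policies.

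**2. Estimation under abrupt or sparse change.** Dynamic compressed sensing gives recovery guarantees for sparse increments (Ba et al., 2012; Kazemipour, 2018) and stability guarantees for slowly changing supports (Vaswani & Zhan, 2016). Gafni et al. (2026) study minimax tracking of a piecewise-constant mean without separation conditions. These works do not limit how many coordinates of the output may change. Our internal estimator combines standard tools: hard thresholding (Blumensath & Davies, 2009), debiasing with known covariance (Javanmard & Montanari, 2018), and the window selection of Lepski (1990).

**3. Limited switching and scheduling.** Batched bandits restrict the number of policy revisions in a stationary problem. Online learning has been studied with switching budgets (Altschuler & Talwar, 2018), switching costs against moving comparators (Mhaisen & Iosifidis, 2026), and total movement budgets (Patel, 2026). Our constraint is a per-round capacity shared by many blocks with unknown change times. Our scheduler retains undeployed corrections, as error feedback does (Stich et al., 2018). Its analysis adapts backlog arguments from cup games (Dietz & Sleator, 1987; Bender et al., 2019) to jobs that are hidden for a time. We know of no earlier matching bounds for the problem considered here.

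## 3 CURRENT RISK AND THE BUDGETED INFORMATION STRUCTURE

**Notation.** A vector $v\in\mathbb R^{Md}$ has blocks $v_1,\dots,v_M\in\mathbb R^d$. Unmarked norms are Euclidean. Constants $c,C>0$ may change between occurrences and depend only on the condition number $\kappa$ below. We use $0\cdot\infty=0$.

### 3.1 Target and Drift

The target starts at a known $\theta_0$. In each round, $\theta_t-\theta_{t-1}$ has at most $k$ nonzero blocks, each of norm at most $\Delta\in(0,\infty]$. We call these changes *jumps* and such paths *admissible*.

If block $i$ last jumped in round $u\le t$, its *age* is $a_{t,i}=t-u+1$. If it has never jumped, its age is infinite. At any time, at most $k$ blocks have a given finite age.

Round $t$ generates $n$ independent observations
$$x\sim N(0,\Sigma_t),\qquad y=x^\top\theta_t+\sigma\xi,\qquad \xi\sim N(0,1)\text{ independent of }x,$$
where $\sigma>0$. The covariances are any deterministic sequence with $\kappa^{-1}I\preceq\Sigma_t\preceq I$. The excess current risk of a deployed vector $w_t$ is
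$$\mathcal E_t=(w_t-\theta_t)^\top\Sigma_t(w_t-\theta_t).$$

### 3.2 Delayed Labels and the Update Budget

**Definition 1 (Budgeted learner).** *A $(K,D)$-learner starts at $w_0=\theta_0$. It chooses $w_t$, possibly at random, from the observations of rounds up to $t-D$. The vectors $w_t$ and $w_{t-1}$ must differ in at most $K$ blocks.*

The learner knows the covariances and the scalar parameters. As in Anonymous (2027), the budget counts rewritten blocks of the deployed model. Internal computation and storage are not charged.

### 3.3 The Governing Quantities

Throughout, $\Lambda=M/k\ge4$, $k\le K\le M$, $0\le D\le T$, and $\Delta\ge\varepsilon$, where $\varepsilon^2=\sigma^2d/n$. Define
$$r_{\max}=\lfloor\log_2\Lambda\rfloor-1,\qquad r=\min\{\lfloor K/k\rfloor,r_{\max}\},\qquad S=\Delta^2/\varepsilon^2,$$
$$Q_r(S)=\min\big\{\Lambda^{1/r},(S\Lambda)^{1/(r+1)}\big\}.\tag{1}$$
Then $Q_r(S)\ge2$, and $Q_{r_{\max}}(S)\le8$.

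Let $\gamma=r+1-K/k$ if $r<r_{\max}$, and $\gamma=1$ otherwise. Thus $1/k\le\gamma\le1$, and $\gamma=1$ whenever $k$ divides $K$.

## 4 FROM A MINIMAX LAW TO AN EXECUTABLE SCHEDULE

We first state the risk bounds. We then separate the upper bound into an estimation problem and a deployment problem.

### 4.1 Matching Bounds on Current Risk

**Theorem 1 (Price of an update budget).** *Consider the setting of Section 3.*

*(a) Let $0<\delta<1$, $G=\log(MT/\delta)$ and $n\ge Ck(d+G)\log\Lambda$. There is a polynomial-time $(K,D)$-learner such that, for every admissible path, with probability at least $1-\delta$,*
$$\max_{t\le T}\mathcal E_t\le C\Big\{kD^2\Delta^2+\Big(1+\frac Gd\Big)k\varepsilon^2rQ_r(S)\Big\}.\tag{2}$$

*(b) Let $n\ge1$ and $T\ge6rM$. For every $(K,D)$-learner there is a fixed admissible path on which, with probability at least $1/2$,*
$$\max_{t\le T}\mathcal E_t\ge c\Big\{kD^2\Delta^2+\gamma\Big(\frac{\gamma}{r^2}\Big)^{2/d}k\varepsilon^2rQ_r(S)\Big\}.\tag{3}$$
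*When $D\ge1$ and $\Delta=\infty$, part (b) means that every finite bound can be exceeded.*

The first term is the drift that no label has yet revealed. The second is the cost of learning and deploying the revealed drift. Since $\gamma/r^2\ge1/M$, the factor $(\gamma/r^2)^{2/d}$ is at least $e^{-2}$ when $d\ge\log M$.

### 4.2 Estimation with Unknown Ages

An unconstrained estimator can become more accurate on each block as that block ages.

**Proposition 1 (Age-adaptive estimation).** *Under the sample condition of Theorem 1(a), there are polynomial-time estimates $\widehat\theta_t$, computed from rounds up to $t$, such that with probability at least $1-\delta$,*
$$\|\widehat\theta_{t,i}-\theta_{t,i}\|\le\frac{\alpha}{\sqrt{\min\{a_{t,i},\Lambda\}}}\qquad\text{for all }t\le T,\ i\le M,\tag{4}$$
*where $\alpha^2=C\sigma^2(d+G)/n$.*

These estimates may change every block in every round. The next result deploys them within the budget.

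### 4.3 Deployment without Spare Capacity

**Theorem 2 (Budgeted deployment).** *Let $1\le r\le r_{\max}$ and $0<\alpha\le\Delta$. Algorithm 1 changes at most $rk$ blocks per round. For every admissible path and every sequence of estimates satisfying (4), its output satisfies*
$$\|w_t-\theta_t\|^2\le Ck\alpha^2\,r\,Q_r(\Delta^2/\alpha^2)\qquad\text{for all }t\le T,\tag{5}$$
*with an absolute constant $C$.*

Theorem 2 is deterministic and does not use the regression model.

The algorithm keeps a *staged model* $s_t$, whose blocks are occasionally refreshed from $\widehat\theta_t$. Each refresh creates a *job*, an additive correction awaiting deployment. There are $r$ queues, each allowed to update $k$ blocks per round.

Put $q=Q_r(\Delta^2/\alpha^2)$ and distinguish two cases.

- **Large jumps** ($\Delta^2/\alpha^2\ge\Lambda^{1/r}$): set $\alpha_0=\alpha$ and $m=r-1$, and use queues $0,\dots,m$.
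- **Small jumps** (otherwise): set $\alpha_0=\Delta$ and $m=r$, and use queues $1,\dots,m$.

In both cases $q^{m+1}=\Lambda\alpha_0^2/\alpha^2$ and $\Lambda q^{-m}\ge1$. For $1\le j\le m+1$, let $\ell_j$ be the smallest power of two that is at least $\Lambda q^{j-m-1}$. Let $\alpha_j=\alpha/\sqrt{\ell_j}$.

---

**Algorithm 1** Staged refinement under a hard block budget

**Initialize** $w_0=s_0=\widehat\theta_0=\theta_0$. In each round $t$:

1. **Test.** For each block $i$, let $g=\|\widehat\theta_{t,i}-s_{t-1,i}\|$. Rule $0$ fires if $g>9\alpha_0$. Rule $j\in\{1,\dots,m\}$ fires if $\ell_j$ divides $t$ and the earlier gap $e=\|\widehat\theta_{t-\ell_j,i}-s_{t-\ell_j,i}\|$ satisfies
$$5\alpha_j<e\le9\alpha_{j-1},\qquad g\le e+2\alpha_j.$$
2. **Refresh.** If no rule fires, keep $s_{t,i}=s_{t-1,i}$. Otherwise set $s_{t,i}=\widehat\theta_{t,i}$, and attribute the job $s_{t,i}-s_{t-1,i}$ to the lowest-numbered rule that fired.
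3. **Enqueue.** A rule-$j$ job with $j\ge1$ enters queue $j$, and is *coarse* if $e>7\alpha_j$. In the large-jump case, a rule-$0$ job enters queue $0$, and is coarse if $g>11\alpha_0$. In the small-jump case it enters queue $1$ and is coarse. All other jobs are *fine*.
4. **Merge.** In queue $j\ge1$, when a block holds $H_j=1+3\log_2(\ell_{j+1}/\ell_j)$ fine jobs, replace them by their sum, marked coarse.
5. **Deploy.** Each queue ranks blocks by their number of coarse jobs, breaking ties by their number of fine jobs. It removes all its jobs on the top $k$ blocks and adds them to the deployed model.

---

Rule $j$ waits $\ell_j$ rounds between seeing a gap and refreshing. Either the refresh is accurate, or another jump occurred during the wait and can pay for the next refresh. This is why each jump costs each queue at most one job. The priorities keep late discoveries of small errors from obstructing large repairs.

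## 5 CONSEQUENCES: REQUIRED BUDGETS AND THEIR BOUNDARIES

### 5.1 The Minimax Risk

Let $\mathcal E^\star(K,D)$ be the infimum of the values $V$ for which some $(K,D)$-learner achieves $\Pr(\max_{t\le T}\mathcal E_t\le V)\ge3/4$ on every admissible path.

**Corollary 1 (Minimax law).** *In the setting of Section 3, assume $d\ge\log(MT)$, $T\ge6M\log_2\Lambda$ and $n\ge Ckd\log\Lambda$. Whenever $\gamma\ge1/2$,*
$$\mathcal E^\star(K,D)\asymp kD^2\Delta^2+\frac{\sigma^2kd}{n}\,r\,Q_r(S).\tag{6}$$
*In particular:*

1. *If $D=0$, $\Delta=\infty$ and $k\le K\le3k/2$, then $\mathcal E^\star\asymp\sigma^2Md/n$.*
2. *Full updating has $\mathcal E^\star(M,0)\asymp k\varepsilon^2\log\Lambda$. A budget of order $k\log\Lambda$ is necessary and sufficient to match it within a constant factor.*
3. *If $D\ge1$, $\Delta<\infty$ and $\gamma\ge1/2$, then $\mathcal E^\star\asymp k\varepsilon^2\{D^2S+r(S\Lambda)^{1/(r+1)}\}$.*

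By item 1, a budget equal to the number of changing blocks can leave the learner paying for the whole ambient dimension. With unrestricted jumps and no delay, doubling that budget replaces $M$ by $\sqrt{kM}$. Tripling it gives $k^{2/3}M^{1/3}$. For fixed $r$, raising the budget from $rk$ to $(r+\tfrac12)k$ gains only a constant factor.

For large blocks and $K=rk$, the one-step estimation term of Anonymous (2027), with $n$ fresh labels, has order $\sigma^2Kd/n$. Equation (6) shows that sustained maintenance multiplies this rate by $Q_r(S)$, even without delay.

### 5.2 Boundaries

For $d<\log(MT)$ and $\gamma\ge1/2$, the bounds (2) and (3) differ by a factor of at most $Cr^4\log(MT)$ at constant confidence. They also separate when $K/k$ lies just below an integer. We do not close these two gaps. The upper bound uses known covariances and a dense internal estimate, so it saves deployed updates and makes no claim about saving computation.

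## 6 DISCUSSION AND CONCLUSION

Under sparse drift, the useful measure of a budget is the number of whole updates it affords per jump. A constant number leaves a polynomial price, and a logarithmic number removes it. Delay adds a separate term. An optimal learner can spend most of its budget on blocks that have stopped changing, because the evidence about those blocks is still improving. Theorem 2 applies to any estimator with property (4). Finding such estimators for unknown covariances or nonlinear models would extend the upper bound to those settings.

## REFERENCES

M. S. E. Abadi and F. Moradiani. A unified approach to tracking performance analysis of the selective partial update adaptive filter algorithms in nonstationary environment. *Digital Signal Processing*, 2013.

T. Aboulnasr and K. Mayyas. Complexity reduction of the NLMS algorithm via selective coefficient update. *IEEE Transactions on Signal Processing*, 1999.

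J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. *COLT*, 2018.

Anonymous. Reachable adaptation under delayed feedback: Budgeted partial updates in nonstationary streams. Submission to *ICLR*, 2027.

D. Ba, B. Babadi, P. Purdon, and E. Brown. Exact and stable recovery of sequences of signals with sparse increments via differential $\ell_1$-minimization. *NeurIPS*, 2012.

M. Bender, M. Farach-Colton, and W. Kuszmaul. Achieving optimal backlog in multi-processor cup games. *STOC*, 2019.

T. Blumensath and M. Davies. Iterative hard thresholding for compressed sensing. *Applied and Computational Harmonic Analysis*, 2009.

P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. *STOC*, 1987.

K. Doğançay. *Partial-Update Adaptive Signal Processing*. Academic Press, 2008.

T. Gafni, G. Iyengar, and A. Zeevi. The cost of learning under multiple change points. arXiv:2602.11406, 2026.

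Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.

A. Javanmard and A. Montanari. Debiasing the Lasso: Optimal sample size for Gaussian designs. *Annals of Statistics*, 2018.

A. Kazemipour. Compressed sensing beyond the IID and static domains: Theory, algorithms and applications. arXiv:1806.11194, 2018.

O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 1990.

K. Lounici, M. Pontil, S. van de Geer, and A. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Annals of Statistics*, 2011.

N. Mhaisen and G. Iosifidis. Dynamic regret in online convex optimization with indicator switching costs. arXiv:2609.30556, 2026.

R. Patel. When is tracking affordable? A movement-budget feasibility threshold for dynamic regret. arXiv:2611.02812, 2026.

V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.

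S. Stich, J.-B. Cordonnier, and M. Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.

N. Vaswani and J. Zhan. Recursive recovery of sparse signal sequences from compressive measurements: A review. arXiv:1602.04518, 2016.

# APPENDIX

## A PROOF MAP AND FULL PROOFS

**Proof map.** Lemma 1 controls the staged model. Lemma 2 assigns its jobs to distinct jumps. Lemma 3 bounds the resulting backlog. Together they prove Theorem 2. Proposition 1 and Theorem 2 give Theorem 1(a). The proof of Theorem 1(b) is independent of these results.

Sections A.1–A.4 work under the hypotheses of Theorem 2. The definitions and $q\ge2$ give, for $1\le j\le m$,
$$2\le\ell_{j+1}/\ell_j\le2q,\qquad \ell_j\le\Lambda,\qquad \alpha_j\le\sqrt{2/q}\,\alpha_{j-1}.\tag{7}$$
They also give
$$\ell_{m+1}\ge\Lambda,\qquad \ell_{j+1}\alpha_j^2\le2q\alpha^2\quad(0\le j\le m).\tag{8}$$
By (4), the estimate of every block is within $\alpha\le\alpha_0$ of the target. For $1\le j\le m$, it is within $\alpha_j$ once the age is at least $\ell_j$. In Sections A.1 and A.2 we fix a block and omit its index.

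### A.1 Accuracy of the Staged Model

**Lemma 1.** *In every round, $\|s_t-\widehat\theta_t\|\le9\alpha_0$ and $\|s_t-\theta_t\|\le10\alpha_0$. If $1\le j\le m$ and $a_t\ge4\ell_j$, then*
$$\|s_t-\theta_t\|\le6\alpha_j,\qquad\|s_t-\widehat\theta_t\|\le7\alpha_j.$$

*Proof.* Rule $0$ gives the first statement. In the display, the second inequality follows from the first, which we prove by induction on $j$.

If the block has never jumped, $s_t$ is $\theta_0$ or an estimate within $\alpha_j$ of $\theta_0$, and the claim holds.

Otherwise choose a multiple $p$ of $\ell_j$ in $(t-2\ell_j,t-\ell_j]$. Then $a_p>2\ell_j$. On $[p,t]$ the target is constant and all estimates are within $\alpha_j$ of it. If a refresh occurs in $(p,t]$, we are done.

Suppose none occurs, and let $e=\|\widehat\theta_p-s_p\|$. We have $e\le9\alpha_{j-1}$. For $j=1$ this is the first statement. For $j\ge2$ it follows by induction, since $a_p\ge4\ell_{j-1}$. In round $p+\ell_j$ the gap satisfies $g\le e+2\alpha_j$. Since rule $j$ did not fire, $e\le5\alpha_j$. Hence $\|s_t-\theta_t\|\le6\alpha_j$. □

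### A.2 One Job per Jump in Each Queue

For the analysis, we assign each job created in step 2 to a jump of its block in the same or an earlier round. The job is *born* at that jump and is *revealed* when the algorithm creates it. Between these times it is *hidden*. The algorithm does not know the assignment.

**Lemma 2.** *The assignment can be chosen so that distinct jobs in the same queue receive distinct jumps. Moreover, at the end of every round, queue $j$ has:*

1. *at most three hidden jobs on each block;*
2. *at most $12k\ell_{j+1}$ hidden jobs in total;*
3. *at most $12k\ell_j$ hidden coarse jobs if $j\ge1$, and none if $j=0$.*

*Proof.* Once distinctness is shown, each queue has at most $k$ births per round. A bound on the time spent hidden then bounds the number of hidden jobs.

*Rule $j\ge1$.* Consider a job revealed at $t$, and call $p=t-\ell_j$ its check time. Assign it to the latest jump at or before $p$. Such a jump exists, since otherwise $e\le2\alpha_j$.

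Let $t'$ be the time of the previous rule-$j$ job on this block, if there is one. Then $t'\le p$. Suppose there were no jump in $(t'-\ell_j,p]$. All estimates on $[t',p]$ would be within $\alpha_j$ of one fixed target value. Since $s_p$ is one of these estimates, we would have $e\le2\alpha_j$, a contradiction.

Thus each job is born strictly after the check time of its predecessor, and the assigned jumps are distinct. That check time is no earlier than the reveal time of the job before the predecessor. So at most two rule-$j$ jobs are hidden on a block at once.

A coarse job has $e>7\alpha_j$. Lemma 1 gives $a_p<4\ell_j$, so the job is hidden for fewer than $5\ell_j$ rounds. If $j<m$, every job has $e>5\alpha_j\ge7\alpha_{j+1}$, so it is hidden for fewer than $5\ell_{j+1}$ rounds. If $j=m$, item 2 follows from item 1 and $M\le k\ell_{m+1}$.

*Rule $0$, large jumps.* Let the job be revealed at $t$. Let $t'$ be the last earlier refresh by any rule, or $0$ if there is none. There is a jump in $(t',t]$, since otherwise $g\le2\alpha$. Assign the latest one, at time $u$. These intervals are disjoint for different jobs, so the jumps are distinct and at most one job per block is hidden.

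If $u<t$, Lemma 1 gives $g\le11\alpha_0$. Hence coarse jobs are revealed at birth. If $m\ge1$ and $t-u\ge4\ell_1$, Lemma 1 at time $t-1$ gives $g\le7\alpha_1$, which is impossible. So jobs are hidden for fewer than $4\ell_1$ rounds. If $m=0$, at most $M\le k\ell_1$ jobs are hidden.

*Rule $0$, small jumps.* Here $\alpha_0=\Delta$, and we must avoid the jumps assigned to rule $1$. Define $t$ and $t'$ as above. We use the following observation.

(∗) There is no $u\in[t',t)$ such that $\|s_u-\theta_u\|\le6\Delta$ and at most two jumps occur in $(u,t]$.

Indeed, $s_{t-1}=s_u$, so such a $u$ would give $g\le6\Delta+2\Delta+\alpha\le9\Delta$.

Taking $u=t'$ in (∗) shows that $(t',t]$ contains at least three jumps. Let the last three occur at $u_3<u_2<u_1$. By (∗) and Lemma 1, the age is below $4\ell_1$ throughout $[u_3,t)$. Hence $t-u_3<12\ell_1$.

Now consider a rule-$1$ job born in $(t',t]$. It is revealed after $t$, since there is no refresh in $(t',t)$ and the refresh at $t$ belongs to rule $0$. Its check time therefore exceeds $t-\ell_1$. At most one check time lies in $(t-\ell_1,t)$. If the check time is at least $t$, the job is born at $u_1$.

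So rule $1$ uses at most two of $u_1,u_2,u_3$. Assign a remaining one to the rule-$0$ job. The intervals $(t',t]$ are disjoint for different rule-$0$ jobs. These jobs therefore receive distinct jumps and add at most one hidden job per block. Each is hidden for fewer than $12\ell_1$ rounds. All three items follow. □

### A.3 A Queue with Hidden Jobs

**Lemma 3.** *Consider a queue served as in step 5, with at most $k$ births per round and at most one job revealed per block per round. Suppose that at the end of each round there are at most three hidden jobs per block, at most $N_f$ in total, and at most $N_c\le N_f$ hidden coarse jobs.*

*If $N_c>0$, let fine jobs be merged at the threshold $H=3b_0+1$, where $b_0=\lceil\log_2(N_f/N_c)\rceil$. If $N_c=0$, let there be no merging, and put $b_0=H=\infty$.*

*Let $c_i$ and $f_i$ count the revealed coarse and fine jobs waiting on block $i$. Then at the end of every round,*
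$$\sum_ic_i^4\le CN_c,\qquad\sum_if_i^4\le CN_f.$$

*Proof.* Let $h_i$ count all outstanding fine jobs on block $i$, hidden or revealed. For integers $0\le x<H$, define
$$\Phi_x=\#\{\text{outstanding coarse jobs, hidden or revealed}\}+\sum_i(h_i-x)_+.$$
A birth raises $\Phi_x$ by at most one, and a reveal leaves it unchanged. A merge adds one coarse job and lowers $(h_i-x)_+$ by at least one, so it does not raise $\Phi_x$.

Suppose each of the $k$ served blocks holds a revealed coarse job or more than $x$ revealed fine jobs. Then service lowers $\Phi_x$ by at least $k$, so $\Phi_x$ does not increase during that round.

In any other round, the priority order leaves $c_i=0$ and $f_i\le x$ for all $i$. If $x=0$, only hidden jobs remain and $\Phi_0\le N_f$. If $x\ge3$, then $h_i\le x+3$, which implies $(h_i-x)_+\le\frac12(h_i-x+3)_+$. At the end of such a round,
$$\Phi_x\le N_c+\tfrac12\Phi_{x-3}.$$
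All potentials start at zero. Induction on $b$ therefore gives, at the end of every round,
$$\Phi_{3b}\le2^{-b}N_f+2N_c\le5\cdot2^{-b}N_f\qquad\text{for integers }0\le b\le b_0.$$
The number of blocks with $f_i>3b$ is at most $\Phi_{3b}$, and merging makes it zero for $b\ge b_0$. Summing this geometric tail gives $\sum_if_i^4\le CN_f$.

Taking $b=b_0$, or letting $b\to\infty$ when $N_c=0$, also gives $\sum_ic_i\le3N_c$.

To control the distribution of coarse jobs, let $c_i'$ be $c_i$ plus the number of hidden jobs of either kind on block $i$. Put $\Psi_x=\sum_i(c_i'-x)_+$. A birth raises $\Psi_x$ by at most one. A reveal, together with any merge it triggers, does not raise it. At the end of every round, $\Psi_3\le\sum_ic_i\le3N_c$.

Let $x\ge6$. If every served block holds more than $x$ revealed coarse jobs, $\Psi_x$ does not increase during the round. Otherwise the round ends with $c_i'\le x+3$ for all $i$, so $\Psi_x\le\frac12\Psi_{x-3}$. Consequently
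$$\#\{i:c_i>3b\}\le\Psi_{3b}\le6\cdot2^{-b}N_c\qquad(b\ge1).$$
Together with $\sum_ic_i\le3N_c$, this gives $\sum_ic_i^4\le CN_c$. □

### A.4 Proof of Theorem 2

There are $r$ queues, and each changes at most $k$ blocks per round. The budget therefore holds for every input.

For $0\le j\le m$, put $N_j=k\ell_{j+1}$. Say that a nonnegative vector $v\in\mathbb R^M$ has *type $j$* if
$$|\operatorname{supp}v|\le CN_j,\qquad\|v\|_4^4\le CN_j\alpha_j^4.$$
We show that the vector of block errors $(\|w_{t,i}-\theta_{t,i}\|)_i$ is bounded entrywise by a sum of at most three vectors of each type.

*Staging error.* Assign each block to the largest $j\in\{1,\dots,m\}$ with $a_{t,i}\ge4\ell_j$, or to $j=0$ if there is none. At most $4N_j$ blocks are assigned to $j$. By Lemma 1, each has $\|s_{t,i}-\theta_{t,i}\|\le10\alpha_j$. This gives one vector of each type.

*Waiting jobs.* The difference $s_t-w_t$ is the sum of all revealed jobs still waiting. A fine job in queue $j$ has norm at most $11\alpha_j$. For $j\ge1$, a coarse job has norm at most $C\alpha_{j-1}$, because:

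- a rule-$j$ job has norm at most $9\alpha_{j-1}+2\alpha_j$;
- a small-jump rule-$0$ job has norm at most $10\Delta+\Delta+\alpha\le12\alpha_0$;
- a merged job has norm at most $11H_j\alpha_j\le C\log(2q)\sqrt{2/q}\,\alpha_{j-1}$, by (7).

By Lemma 2, we may apply Lemma 3 to queue $j$ with $N_f=12N_j$. We take $N_c=12N_{j-1}$ if $j\ge1$, and $N_c=0$ if $j=0$. The counts are integers, so their fourth-power sums also bound their supports. The fine jobs of queue $j$ thus contribute a vector of type $j$. Its coarse jobs contribute a vector of type $j-1$, or nothing if $j=0$.

*Summation.* If $v$ and $v'$ have types $j\le j'$, Hölder's inequality gives
$$\begin{aligned}\langle v,v'\rangle&\le|\operatorname{supp}v|^{1/2}\|v\|_4\|v'\|_4\\&\le C(N_j\alpha_j^2)^{1/2}(N_{j'}\alpha_{j'}^2)^{1/2}(N_j/N_{j'})^{1/4}\le Ckq\alpha^2\,2^{-(j'-j)/4}.\end{aligned}$$
The last step uses (7) and (8). Summing over pairs yields $\|w_t-\theta_t\|^2\le C(m+1)kq\alpha^2$. Since $m+1\le2r$, this proves (5). □

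### A.5 Proof of Proposition 1

We use Bernstein's inequality in the following standard form. If $Z_1,\dots,Z_N$ are martingale differences with conditional sub-exponential norms at most $\nu$, then for $x>0$,
$$\Pr\Big(\Big|\sum_jZ_j\Big|>C\nu(\sqrt{Nx}+x)\Big)\le2e^{-x}.\tag{9}$$
After centering, a product of two mean-zero Gaussian variables has sub-exponential norm at most a constant times the product of their standard deviations.

Set $\widehat\theta_0=\theta_0$. Split each round into two samples $(X,y)$ and $(X',y')$ of size $n'=\lfloor n/2\rfloor$.

**Step 1: a pilot.** Define
$$A=\Sigma_t^{-1}X^\top X/n',\qquad b=\Sigma_t^{-1}X^\top(y-X\widehat\theta_{t-1})/n'.$$
Let $\mathsf H_k$ keep the $k$ blocks of largest norm. Starting from $u=0$, repeat $u\leftarrow\mathsf H_k(u+b-Au)$ for $\lceil\log_2(4+2\|b\|/\sigma)\rceil$ iterations. The pilot is $\pi_t=\widehat\theta_{t-1}+u$.

Condition on the past, and suppose $h=\theta_{t-1}-\widehat\theta_{t-1}$ has $\|h\|\le\sigma$. Put $v=\theta_t-\theta_{t-1}$. Then
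$$b=Av+h+\zeta,\qquad\zeta=\Sigma_t^{-1}X^\top(Xh+\sigma\xi)/n'-h.$$
Here $\mathbb EA=I$ and $\mathbb E\zeta=0$. Apply (9) on $1/4$-nets of the unit spheres supported on $3k$ blocks. There are at most $\exp(Ck(d+\log M))$ pairs of net points. The sample condition therefore gives, with probability at least $1-\delta/(2T)$,
$$\|(I-A)_{JJ}\|_{\rm op}\le\tfrac14,\qquad\|\zeta_J\|\le\sigma$$
for every set $J$ of at most $3k$ blocks.

Work on this event. For an iteration $u^+=\mathsf H_k(z)$, let $J$ be the union of the block supports of $u^+$ and $v$. Since $u^+$ is a best $k$-block approximation to $z_J$, we have $\|u^+-v\|\le2\|(z-v)_J\|$. Also $z-v=(I-A)(u-v)+h+\zeta$. Hence
$$\|u^+-v\|\le\tfrac12\|u-v\|+4\sigma.$$
Restricting $b$ to the support of $v$ gives $\|b\|\ge\frac34\|v\|-2\sigma$. The stated number of iterations therefore yields $\|u-v\|\le9\sigma$, and so $\|\pi_t-\theta_t\|\le10\sigma$.

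**Step 2: unbiased observations.** Set
$$z_t=\pi_t+\Sigma_t^{-1}X'^\top(y'-X'\pi_t)/n'.$$
For $t\le0$, put $z_t=\theta_t=\theta_0$.

Given the past and the pilot, $z_t$ has mean $\theta_t$. If $\|\pi_t-\theta_t\|\le10\sigma$, each unit projection of $z_t-\theta_t$ is an average of $n'$ independent centered variables with sub-exponential norm at most $C\sigma$.

Let $\eta_t=z_t-\theta_t$ before the first round in which this pilot bound fails, and $\eta_t=0$ from that round on. Apply (9), a $1/2$-net in $\mathbb R^d$, and a union bound over blocks and subintervals of $[1,T]$. Since $n\ge d+G$, with probability at least $1-\delta/2$,
$$\Big\|\frac1\ell\sum_{u=t-\ell+1}^t\eta_{u,i}\Big\|\le\frac{\beta}{\sqrt\ell}\quad\text{for all }i,\ t\le T,\ \ell\ge1,\qquad\beta^2=\frac{C\sigma^2(d+G)}n.\tag{10}$$

**Step 3: window selection.** For each block, let $\bar z_\ell$ be the mean of its last $\ell$ observations, where $\ell\le\Lambda$ ranges over powers of two. Choose the largest $\ell$ such that
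$$\|\bar z_\ell-\bar z_{\ell'}\|\le2\beta/\sqrt{\ell'}\quad\text{for all powers of two }\ell'\le\ell.$$
Set $\widehat\theta_{t,i}=\bar z_\ell$.

Suppose (10) holds and no pilot has failed through round $t$. Let $\ell_*$ be the largest power of two that is at most $\min\{a_{t,i},\Lambda\}$. Then $\ell_*$ passes the test, so the selected mean is within $3\beta/\sqrt{\ell_*}$ of $\theta_{t,i}$. This gives (4) in round $t$ with $\alpha=5\beta$. Summing over ages and using the sample condition,
$$\|\widehat\theta_t-\theta_t\|^2\le\alpha^2\Big(k\sum_{a\le\Lambda}\frac1a+\frac M\Lambda\Big)\le3k\alpha^2\log\Lambda\le\sigma^2.$$

This is the hypothesis of Step 1 for the next round. The probability that a pilot fails in some round where that hypothesis holds is at most $\delta/2$. Outside this event and the failure of (10), induction proves (4) for all $t\le T$.

The number of arithmetic operations per round is polynomial in $M$, $d$, $n$ and $\log(2+\|b\|/\sigma)$. □

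### A.6 Proof of Theorem 1(a)

Take $\alpha\ge\varepsilon$ from Proposition 1. Run Algorithm 1 with jump bound $\Delta'=\max\{\Delta,\alpha\}$, and call its output $\widetilde w_t$. Since $\Delta'^2/\alpha^2\le S$, Theorem 2 gives, with probability at least $1-\delta$,
$$\|\widetilde w_t-\theta_t\|^2\le C(1+G/d)k\varepsilon^2rQ_r(S)\qquad(t\le T).$$
Deploy $w_t=\widetilde w_{t-D}$, with $\widetilde w_u=\theta_u=\theta_0$ for $u\le0$. This is a $(K,D)$-learner. The bounds $\|\theta_t-\theta_{t-D}\|\le D\sqrt k\,\Delta$ and $\Sigma_t\preceq I$ now give (2). □

### A.7 Proof of Theorem 1(b)

It suffices to force each of the two terms in (3) separately.

**The delay term.** Consider two paths that stay at $\theta_0$ through round $T-D$. In the remaining rounds they move the same $k$ blocks by $\Delta$ per round, in fixed opposite directions. The law of $w_T$ is the same on both paths, and their endpoints are $2D\sqrt k\,\Delta$ apart. On one of them, $\mathcal E_T\ge kD^2\Delta^2/\kappa$ with probability at least $1/2$. If $\Delta=\infty$, use arbitrarily large finite jumps.

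**A prior for the second term.** Every delayed learner is also an undelayed learner, so we may take $D=0$. Decreasing $\Delta$ until $S\le\Lambda^{1/r}$ does not change $q=Q_r(S)$. We may therefore assume
$$S\ge1,\qquad q^{r+1}=S\Lambda,\qquad q^r\le\Lambda.\tag{11}$$

Let $\Lambda_0=\lfloor\Lambda\rfloor$. Form $\Lambda_0$ disjoint groups of $k$ blocks, and let the groups jump cyclically, one per round. Jumps are independent, with law $N(0,\frac{\Delta^2}{2d}I_d)$ conditioned on having norm at most $\Delta$. By Markov's inequality, the conditioning event has probability at least $1/2$.

A *life* consists of one block and the $\Lambda_0$ rounds starting at one of its jumps. A *write* is a change in that block's deployed value.

**A write is rarely much more accurate than its age permits.** Fix a life and $\eta>0$. We claim that each of the following events has probability at most $2(C\eta)^d$:

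- the value deployed just before the life is within $\eta\Delta$ of the new target;
- for a fixed $j$, the $j$th write of the life occurs, at some age $a$, and has error at most $\eta\varepsilon/\sqrt a$;
- for a fixed age $a$, the deployed error at that age is at most $\eta\varepsilon/\sqrt a$.

At the cost of a factor two, replace the law of this one jump by the unconditioned Gaussian. Condition on all other jumps, all covariates, and the learner's random seed. Given the labels through age $a$, the jump is Gaussian with precision matrix
$$P_a=\frac{2d}{\Delta^2}I+\frac{X_a^\top X_a}{\sigma^2}.$$
Here $X_a$ contains this block's $na$ covariate rows from the life, and $a=0$ gives the prior.

The unit ball has volume at most $(2\pi e/d)^{d/2}$, and $\det P_a\le(\operatorname{tr}P_a/d)^d$. So any ball of radius $R$ has posterior probability at most
$$\big(eR^2\operatorname{tr}P_a/d^2\big)^{d/2}.\tag{12}$$
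With $a=0$ and $R=\eta\Delta$, this proves the first claim.

For $a\ge1$, let $V_a=\|X_a\|_F^2/(nad)$ and $V=\max_aV_a$. With $R=\eta\varepsilon/\sqrt a$, the bound (12) is at most $[e\eta^2(2+V)]^{d/2}$. Whether the $j$th write occurs at age $a$, and its value, are determined by the labels through that age. Summing over these disjoint events gives the same conditional bound for the $j$th write.

It remains to average over the covariates. Since $\Sigma_t\preceq I$, each $V_a$ is bounded by the running mean of an i.i.d. sequence of $\chi^2_{nd}/(nd)$ variables. Running means form a reverse martingale. Doob's inequality with $p=\max\{2,d/2\}$ gives
$$\|V\|_{L^p}\le2\|\chi^2_{nd}/(nd)\|_{L^p}\le C.$$
This proves the claims.

**The case $r=r_{\max}$.** Choose a constant $\eta$ with $2(C\eta)^d\le1/8$. At time $T$ there are $k$ blocks of each age $a\le\Lambda_0$. Give each of them weight $1/a$. By Markov's inequality, with probability at least $3/4$, the blocks with squared error at least $\eta^2\varepsilon^2/a$ carry at least half the weight. Then
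$$\mathcal E_T\ge ck\varepsilon^2\log\Lambda\ge ck\varepsilon^2rq,$$
because $q\le8$. This argument did not use the budget.

**The case $r<r_{\max}$: the cost of one life.** Call a life *lucky* if the first event above occurs, or if the second occurs for some $j\le4r$. Its probability of being lucky is at most $10r(C\eta)^d$. Choose
$$\eta=c(\gamma/r^2)^{1/d}$$
with $c$ small enough that this probability is at most $\gamma/(32r)$. With probability at least $3/4$, at most a fraction $\gamma/(8r)$ of the lives completed by time $T$ are lucky. We work on this event.

Let $Z$ be the total squared block error during a life, divided by $\eta^2\varepsilon^2$. Suppose the life is not lucky and has $N\le4r$ writes, at ages $a_1<\dots<a_N$. Put $a_{N+1}=\Lambda_0+1\ge\Lambda$. Then
$$Z\ge S(a_1-1)+\sum_{j=1}^N\Big(\frac{a_{j+1}}{a_j}-1\Big).\tag{13}$$

Let $\lambda=q\log q-q+1$. Concavity of the logarithm gives $x-1\ge q\log x-\lambda$ for all $x>0$. If $a_1=1$, then (11) and (13) yield
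$$Z\ge q\log\Lambda-N\lambda\ge r(q-1)-(N-r)\lambda.$$
If $a_1\ge2$, then $S(a_1-1)\ge(Sa_1-1)/2$, and so
$$2Z\ge q\log(S\Lambda)-(N+1)\lambda=(r+1)(q-1)-(N-r)\lambda.$$

Define the decreasing affine function
$$F(N)=r(q-1)-(N-r)\min\{\lambda,r(q-1)\}.$$
Every life that is not lucky satisfies $2Z\ge F(N)$, where $N$ is its number of writes. There are three cases.

- If $N\le r$, then $F(N)\le r(q-1)-(N-r)\lambda$, and the preceding bounds apply.
- If $r+1\le N\le4r$, then either $F(N)$ equals that expression or $F(N)\le0$.
- If $N>4r$, then $F(N)\le0$, since $\lambda\ge(q-1)/3$ for $q\ge2$.

These cases are exhaustive because $N$ is an integer. This is the source of the floor in $r$.

**Summing over lives.** At least $k(T-\Lambda)\ge kT/2$ lives are completed, and at most $KT$ writes are made. Since $\gamma\ge1/k$, we have $T\ge6rM\ge3(r+1)\Lambda/\gamma$. The average number of writes per completed life is therefore at most
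$$(r+1-\gamma)\frac T{T-\Lambda}\le r+1-\frac\gamma2.$$
Hence the average of $F(N)$ over completed lives is at least $\gamma r(q-1)/2$.

Each lucky life contributes at most $F(0)\le2r^2(q-1)$ to the sum. Replacing the contributions of lucky lives by zero lowers the average by at most $\gamma r(q-1)/4$. The average of $Z$ is thus at least $\gamma r(q-1)/8\ge\gamma rq/16$.

Distinct lives occupy disjoint block–round pairs. It follows that
$$\max_{t\le T}\mathcal E_t\ge\frac1{\kappa T}\sum_{t\le T}\|w_t-\theta_t\|^2\ge c\,\gamma\,\eta^2k\varepsilon^2rq.$$

In both cases the required bound holds with probability at least $3/4$ under the prior. It therefore holds with at least that probability on some fixed admissible path. □

### A.8 Proof of Corollary 1

Apply Theorem 1 with $\delta=1/4$. The assumptions give $G/d\le C$, $(\gamma/r^2)^{2/d}\ge e^{-2}$ and $T\ge6rM$. This proves (6). Item 1 is the case $r=1$ and $Q_1=\Lambda$.

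For item 2, $r=r_{\max}$ gives $rQ_r(S)\asymp\log\Lambda$. This proves the rate for full updating and the sufficiency of $K=kr_{\max}$. For necessity, round $K$ up to a multiple of $k$, which cannot increase the minimax risk. Then
$$rQ_r(S)\ge r\exp\Big(\frac{\log\Lambda}{2r}\Big)\ge\frac{\log^2\Lambda}{8r}.$$
So $rQ_r(S)=O(\log\Lambda)$ forces $r=\Omega(\log\Lambda)$.

For item 3, the arithmetic–geometric mean inequality gives $(r+1)(S\Lambda)^{1/(r+1)}\le S+r\Lambda^{1/r}$. Hence
$$rQ_r(S)\le r(S\Lambda)^{1/(r+1)}\le S+rQ_r(S).$$
When $D\ge1$, the extra term $S$ is absorbed by $D^2S$. □
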